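# Empirical Bayes Estimation from Cell Counts: Best Possible Rates in Light-Tailed Noncontinuous Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $\omega$, an observation $X$ has Lebesgue density $u(x)C(\omega)e^{\omega x}$. The parameter $\omega$ has an unknown prior on a known bounded interval $[\alpha,\beta]$ and is to be estimated under squared error loss. The $n$ past observations are available only through their counts in cells of width $h$, and the position of the grid may depend on the present observation. Let $r(n,h)$ be the minimax excess of the risk over the Bayes risk.

Suppose that $u$ is locally bounded away from $0$ and $\infty$ and that $\log u(x)\sim -V(x)$, where $V$ is even, convex and superlinear. No continuity of $u$ is required. We show that, for every bounded sequence of widths, $r(n,h)=e^{-(1+o(1))\ell}$, where
$$\ell+V\Big(\frac{h\ell}{4\kappa}\Big)=\log n,\qquad \kappa=\log\coth\frac{h(\beta-\alpha)}8 .$$
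In particular, no fixed width permits a uniform polynomial rate. In the normal family there is also a sharp threshold at $h=\pi(\log\log n/\log n)^{1/2}$. If the cells are narrower than this by a fixed factor, the counts attain the minimax order for ungrouped data. If they are wider by a fixed factor, more than every power of $\log n$ is lost.

*Key words and phrases.* Empirical Bayes estimation, grouped data, minimax regret, convergence rates.

## 1. Introduction

An empirical Bayes (EB) procedure in the sense of Robbins [11] is *asymptotically optimal* (a.o.) *with rate* $\delta$ if its risk after $n$ past problems exceeds the Bayes risk by $O(n^{-\delta})$. Singh [13] considered densities $u(x)C(\omega)e^{\omega x}$ and priors on a bounded interval. Under boundedness and integrability conditions, but with no smoothness of $u$, he obtained rates arbitrarily close to $2/5$.

His estimator is computed from two adjacent cells of width $h$, starting at the present observation. In its main form, a past observation in a cell receives the weight $1/u$. A second form, (6.1) of [13], is suggested for twice differentiable $u$ and uses the plain counts. His risk bound is the sum of a term of order $h^2$ and a power of $(nh^3)^{-1}$, so his cells shrink almost like $n^{-1/5}$.

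Later improvements use the ungrouped observations. Singh [14] obtained rates near $1$ with kernels of high order. For the normal family with bounded priors, Li, Gupta and Liese [8] and Jiang and Zhang [6] came within a power of $\log n$ of $1/n$. Put
$$K_n=\frac{\log n}{\log\log n}.$$
Polyanskiy and Wu [10] proved a lower bound of order $K_n^2/n$ in that family, and Chen and Wu [2] recently attained it. These results leave open how much can be learned from cell counts, although EB rules are often fitted to histograms in practice (see Efron [3]).

Here we determine how far the dependence on $n$ and $h$ can be improved by an estimator based on counts. For light-tailed $u$ satisfying condition (A) of Section 2, Theorems 4.1 and 5.1 give the logarithm of the minimax excess risk $r(n,h)$, with its exact constant, for every bounded sequence of widths. The upper bound uses a fixed grid and needs no smoothness of $u$. The lower bound allows the grid to move with the present observation, as it does in [13]. Theorem 6.1 locates the width at which grouping begins to change the order of the excess risk in the normal family. For that family the results are as follows, with $\kappa$ as in the abstract.

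| Cell width $h$ | Minimax excess risk $r(n,h)$ |
|---|---|
| fixed | $(\log n)^{O(1)}\exp\{-(4\kappa/h)\sqrt{2\log n}\}$ |
| $\lambda\log\log n/\sqrt{\log n}$ | $n^{-\delta+o(1)}$, where $\delta>0$ and $\delta+\lambda^2\delta^2/8=1$ |
| $\lambda K_n^{-1/2}$ with $\lambda>\pi$ | $n^{-1+o(1)}$, but at least $n^{-1}e^{\eta K_n}$ for some $\eta>0$ |
| $\lambda K_n^{-1/2}$ with $\lambda<\pi$ | of exact order $K_n^2/n$ |

Thus, in the normal family, the exponent $2/5$ is attainable with cells of width $\sqrt{30}\,\log\log n/\sqrt{\log n}$, and the constant $\sqrt{30}$ cannot be increased.

We use the following notation. The positive Borel function $u$ is known, $d\mu=u\,dx$, and $C(\omega)=(\int e^{\omega x}d\mu)^{-1}$. For given $\alpha<\beta$, let $\mathscr G$ be the class of all priors on $[\alpha,\beta]$. Under $G\in\mathscr G$, the $\mu$-density of $X$ and the Bayes estimator of $\omega$ are
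$$f_G(x)=\int C(\omega)e^{\omega x}\,dG(\omega),\qquad \psi_G=f_G'/f_G. \tag{1.1}$$

## 2. The empirical Bayes approach with grouped observations

Let $(X_1,\omega_1),\dots,(X_n,\omega_n),(X,\omega)$ be independent copies of the component problem. For an origin $b$ and an integer $k$, let $Y_k(b)$ be the number of $X_1,\dots,X_n$ in
$$I_k(b)=\big[b+(k-\tfrac12)h,\ b+(k+\tfrac12)h\big).$$
An estimator is *$h$-grouped* if it has the form $\psi_n=T(X,\{Y_k(b(X))\}_{k\in\mathbb Z})$ with $T$ and $b(\cdot)$ measurable. A constant $b$ corresponds to rounded past data. The choice $b(X)=X+h/2$ includes (6.1) of [13].

If $R_n$ is the risk of $\psi_n$ and $R(G)$ is the Bayes risk, then $R_n-R(G)=\mathbb E(\psi_n-\psi_G(X))^2$. Define
$$r(n,h)=\inf_{\psi_n\ h\text{-grouped}}\ \sup_{G\in\mathscr G}\{R_n-R(G)\}. \tag{2.1}$$

Throughout, $0<h\le h_0$ for a fixed $h_0\ge1$, and the following condition holds.

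**(A)** *The function $u$ is bounded away from $0$ and $\infty$ on bounded sets, and $\log u(x)/V(x)\to-1$ as $|x|\to\infty$. Here $V:\mathbb R\to[0,\infty)$ is even and convex, vanishes exactly at $0$, and satisfies $V(x)/|x|\to\infty$.*

Replacing $\omega$ by $\omega-(\alpha+\beta)/2$ and $u(x)$ by $u(x)e^{(\alpha+\beta)x/2}$ preserves (A) with the same $V$. We therefore take $[\alpha,\beta]=[-c,c]$. In the normal family this centering is just a translation of the data. Put
$$L=\log n,\qquad s=hc,\qquad \tau=\tanh(s/4),\qquad \kappa=\log(1/\tau),$$
and let $\ell=\ell(n,h)\in(0,L)$ be the solution of
$$\ell+V\big(h\ell/(4\kappa)\big)=L. \tag{2.2}$$

The proofs will explain this equation. The $m$ central cells determine the Bayes rule up to a squared error of about $\tau^{2m}=e^{-\ell}$. The squared relative sampling error in the outermost of these cells is about $e^{V(mh/2)}/n$. Equation (2.2) makes the two equal.

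The letter $A$ denotes a constant at least $1$ which depends only on $u,V,c,h_0$ and may change from line to line. In the lemmas of Sections 4 and 5, $m=2N+1$ is an odd integer with
$$m\ge\max(m_0,1/h), \tag{2.3}$$
where $m_0$ is a sufficiently large constant of the same kind. Constants and fixed powers of $1/h$ and $1/\tau$ can then be absorbed into $m^A$.

## 3. The proposed EB estimator

Take any fixed grid, numbered so that $|b|\le h/2$, and choose $m=2N+1$. Let $p(G)$ be the vector of the probabilities under $G$ of $I_{-N},\dots,I_N$ and of the rest of the line. Let $\hat p$ be the corresponding vector of relative frequencies. Write
$$d^2(p,p')=\sum_k\big(\sqrt{p_k}-\sqrt{p_k'}\big)^2 .$$
Let $\hat G$ be a measurable minimizer of $d(\hat p,p(G))$ over the weakly compact set $\mathscr G$. The estimator is
$$\psi_n(X)=\psi_{\hat G}(X). \tag{3.1}$$
When the cells are very narrow, we first merge them into cells whose width is a multiple of $h$. Minimum distance rules of this type go back to [11], and were analyzed for the Poisson family in [5].

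We have $\mathbb E\,d^2(\hat p,p)\le\sum_k\mathbb E(\hat p_k-p_k)^2/p_k=m/n$ for $p=p(G)$. By the triangle inequality, $\hat d=d(p(\hat G),p(G))$ therefore satisfies
$$\mathbb E\,\hat d^{\,2}\le 4m/n. \tag{3.2}$$

## 4. An upper bound for $R_n-R(G)$ and the rate of the estimator

Two mixtures that give the same probability to a cell must cross in that cell, whatever $u$ is. We therefore study entire functions with a zero near each of the integers $-N,\dots,N$. Put
$$\|g\|=\sup_{z\in\mathbb C}|g(z)|e^{-s|\operatorname{Re}z|},\qquad P_*(z)=\prod_{|k|\le N}(z-k).$$
The first lemma shows that the exact positions of the zeros matter little. This is why no continuity of $u$ is needed.

**Lemma 4.1.** *For $|k|\le N$, let $\xi_k$ and $\tilde\xi_k$ be real numbers within distance $2$ of $k$. Put $P=\prod(z-\xi_k)$ and $\tilde P=\prod(z-\tilde\xi_k)$. Let $F$ be entire, and let $W:\mathbb C\to\mathbb R$ be Lipschitz with constant $\lambda$. If $|PF|\le e^W$ on $\mathbb C$, then $|\tilde PF|\le e^\lambda m^Ae^W$ on $\mathbb C$.*

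**Proof.** If $z$ is at distance at least $1/20$ from every $\xi_k$, then $|z-\xi_k|\ge\max(1/20,|\operatorname{Re}z-k|-2)$. Hence
$$|\tilde P(z)/P(z)|\le\exp\Big(4\sum_k|z-\xi_k|^{-1}\Big)\le m^A .$$
An interval of length $1$ contains at most six of the $\xi_k$. Each component of the union of the excluded discs therefore has diameter less than $1$. Apply the maximum principle to $\tilde PF$ on each component. □

Write $\gamma=\cosh(\theta/2)$ and $\sigma=\sinh(\theta/2)$, and let $\gamma_0,\sigma_0$ be their values at $\theta=s$. Then
$$\tau=\frac{\gamma_0-1}{\sigma_0}=\frac{\sigma_0}{\gamma_0+1}.$$
Let $w$ be the probability density on $[-s,s]$ proportional to $(\gamma_0-\gamma)^m$, and put $q(z)=\int e^{\theta z}w(\theta)\,d\theta$. The density $w$ vanishes to order $m$ at $\pm s$. With $D=d/d\theta$, integration by parts gives
$$P(z)q(z)=\int_{-s}^se^{\theta z}\,P(-D)w(\theta)\,d\theta \tag{4.1}$$
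for every polynomial $P$ of degree at most $m$.

**Lemma 4.2.** *We have $q\ge1$ on $\mathbb R$, $\|q\|\le1$, and*
$$\|P_*q\|\le m^2(N!)^2\tau^{-m}. \tag{4.2}$$

**Proof.** The first two statements hold because $w$ is a symmetric probability density on $[-s,s]$.

The substitution $e^\zeta=1+t$ shows that the residue at $\zeta=0$ of $e^{y\zeta}(2\sinh(\zeta/2))^{-m-1}$ is $\binom{y+N}{m}=P_*(y)/m!$. Since $(\gamma_0-\gamma)^m$ is a linear combination of exponentials in $\theta$, it follows that
$$P_*(D)(\gamma_0-\gamma)^m=\frac{m!}{2^m}\operatorname*{Res}_{\zeta=0}\frac{\Phi^m}{2\sinh(\zeta/2)},\qquad \Phi=\frac{\gamma_0-\cosh((\theta+\zeta)/2)}{\sinh(\zeta/2)}.$$
With $T=\tanh(\zeta/4)$ we have $d\zeta/(2\sinh(\zeta/2))=dT/T$ and
$$\Phi=\frac{\gamma_0-\gamma}{2T}-\sigma-\frac{(\gamma_0+\gamma)T}2 .$$
The residue is thus the mean of $\Phi^m$ over any circle about $T=0$. For $|\theta|<s$, take the circle $|T|^2=(\gamma_0-\gamma)/(\gamma_0+\gamma)$. On it,
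$$\Phi=-\sigma-i(\gamma_0^2-\gamma^2)^{1/2}\sin(\arg T),\qquad |\Phi|^2\le\sigma^2+\gamma_0^2-\gamma^2=\sigma_0^2 .$$
Hence $|P_*(D)(\gamma_0-\gamma)^m|\le m!\,2^{-m}\sigma_0^m$.

By concavity, $\gamma_0-\gamma\ge(\gamma_0-1)(1-|\theta|/s)$. Therefore
$$\int_{-s}^s(\gamma_0-\gamma)^m\,d\theta\ge\frac{2s(\gamma_0-1)^m}{m+1}.$$
Since $P_*$ is odd, (4.1) gives $\|P_*q\|\le(m+1)\,m!\,2^{-m}\tau^{-m}$. Finally, $m!\le m\,2^{m-1}(N!)^2$. □

The next lemma is a counterpart, for real exponentials, of the familiar error bounds for oversampled band-limited functions (see [9]).

**Lemma 4.3.** *Let the entire function $g$ vanish at distinct real points $\xi_k$ with $|\xi_k-k|\le2$, $|k|\le N$. Then*
$$|g(z)|\le m^A\tau^me^{A|z|}\|g\|\qquad\text{for all }z\in\mathbb C. \tag{4.3}$$

**Proof.** Assume $\|g\|<\infty$. Use Lemma 4.1 once to move the zeros to the integers and once to move them back. This reduces the proof to the case $\xi_k=k$.

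The function $g_1=g/(z^2-N^2)$ is entire of exponential type at most $s$, and $|g_1(it)|\le\|g\|/(t^2+N^2)$ for real $t$. By the Paley–Wiener theorem ([12], Theorem 19.3) and Fourier inversion,
$$g_1(z)=\int_{-s}^se^{\theta z}v(\theta)\,d\theta,\qquad |v|\le\|g\|.$$
Moreover, $v$ is orthogonal to $e^{k\theta}$ for $|k|<N$. The span of these exponentials contains $Q_1(\sigma)+\gamma Q_2(\sigma)$ whenever $Q_1$ is an even polynomial and $Q_2$ an odd polynomial, each of degree at most $m-3$.

Regard $\cosh\theta z$ and $\gamma^{-1}\sinh\theta z$ as functions of $\sigma$, through $\theta=2\operatorname{arcsinh}\sigma$ and $\gamma=(1+\sigma^2)^{1/2}$. They are even and odd respectively, and are analytic off the rays $\pm i[1,\infty)$.

Consider the closed elliptical region with foci $\pm\sigma_0$ and sum of semiaxes $\rho\sigma_0$. For $\rho=1/\tau$ its boundary passes through $\pm i$. Take $\rho=(1-1/m)/\tau$. On this smaller region $|\operatorname{Im}\sigma|\le1-1/m$, so $|\gamma|^2\ge1/m$. Also $|\theta|\le A$ there. Both functions are thus bounded on it by $M=m^{1/2}e^{A|z|}$.

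By Bernstein's theorem ([15], Theorem 8.2), their Chebyshev series on $[-\sigma_0,\sigma_0]$, truncated at degree $m-3$, have uniform error at most $2M\rho^{3-m}/(\rho-1)$. Truncation preserves parity, and $\rho-1\ge1/A$ by (2.3). Hence $e^{\theta z}$ is within $m^A\tau^me^{A|z|}$, uniformly on $[-s,s]$, of a function orthogonal to $v$. This bounds $g_1(z)$, and (4.3) follows. □

Let $u_k^*$ and $u_{*k}$ be the supremum and infimum of $u$ on $I_k$. As in [13], the sampling error is governed by the ratio
$$B=\max_{|k|\le N}u_k^*/u_{*k}^2 .$$
We also write $J_k=h^{-1}I_k$ and $\Lambda_k(F)=\int_{J_k}F(y)u(hy)\,dy$.

**Lemma 4.4.** *For all $G\in\mathscr G$ and all real $x$,*
$$\mathbb E\big(\psi_{\hat G}(x)-\psi_G(x)\big)^2\le m^Ae^{A|x|/h}\big(\tau^{2m}+A^mB/n\big). \tag{4.4}$$

**Proof.** Put $g(z)=f_{\hat G}(hz)-f_G(hz)$, so that $\|g\|\le A$, and put $\eta=\hat dB^{1/2}$. For $|k|\le N$ we have $h\Lambda_k(g)=p_k(\hat G)-p_k(G)$. Each of these two probabilities is at most $A^mhu_k^*$. Hence
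$$|\Lambda_k(g)|\le A^m\hat d\,(u_k^*)^{1/2}\le A^m\eta\,u_{*k}. \tag{4.5}$$

We now correct $g$ so that these integrals vanish. For each $|k|\le N$, linear algebra gives a nonzero real polynomial $P_k$ of degree at most $m-1$ with $\Lambda_j(P_kq)=0$ for all $j\ne k$, $|j|\le N$. Since $q$ and $u$ are positive, $P_k$ has a zero inside each of these $m-1$ cells $J_j$, and so has no other zero. Take $P_k$ monic.

On the middle half of $J_k$,
$$|P_k|\ge\prod_{j\ne k}\big(|j-k|-\tfrac34\big)\ge4^{-2N}(N+k)!\,(N-k)!\ge4^{-2N}(N!)^2.$$
Since $P_k$ has constant sign on $J_k$, (4.5) shows that $a_k=\Lambda_k(g)/\Lambda_k(P_kq)$ satisfies $|a_k|\le A^m\eta\,(N!)^{-2}$.

Lemmas 4.1 and 4.2 give $\|(z-k)P_kq\|\le m^A(N!)^2\tau^{-m}$. The maximum principle on $|z-k|\le1$ gives a bound of the same form for $\|P_kq\|$. Also,
$$|P_k(z)|\le(|z|+N+1)^{2N}\le(N!)^2e^{2(|z|+N+1)}.$$
Thus $g_0=\sum_ka_kP_kq$ satisfies
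$$\|g_0\|\le A^m\eta\,\tau^{-m},\qquad |g_0(z)|\le A^m\eta\,e^{A|z|}.$$

Since $\Lambda_k(g-g_0)=0$, the function $g-g_0$ vanishes somewhere inside each $J_k$, $|k|\le N$. Lemma 4.3 yields
$$|g(z)|\le m^Ae^{A|z|}(\tau^m+A^m\eta).$$
Cauchy's estimate gives a bound of the same form for $g'$. Finally,
$$\psi_{\hat G}(x)-\psi_G(x)=\frac{h^{-1}g'(x/h)-\psi_{\hat G}(x)\,g(x/h)}{f_G(x)},\qquad f_G(x)\ge\frac{e^{-c|x|}}A. \tag{4.6}$$
Square, take expectations and use (3.2). □

It remains to choose $m$. Let $V^{-1}$ be the inverse of $V$ on $[0,\infty)$, and put
$$x_n=V^{-1}(L),\qquad a(h)=\frac h{4\kappa},\qquad m_*=\frac\ell{2\kappa}.$$
Then $x_n\to\infty$, $x_n=o(L)$, and $V(m_*h/2)=L-\ell$.

**Lemma 4.5.** *Fix $0<\varepsilon<1$. Along any sequence of pairs $(n,h)$ with $n\to\infty$ and*
$$a(h)L\ge\varepsilon x_n, \tag{4.7}$$
*we have*
$$\varepsilon x_n\le m_*h\le2x_n,\qquad m_*\le A\ell,\qquad m_*=o(L),\qquad V^{-1}(2\ell)=o(h\ell).$$

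**Proof.** The bounds $m_*h\le2x_n$ and $m_*\le A\ell$ are immediate. If $\ell\ge L/2$, then $m_*h=2a(h)\ell\ge\varepsilon x_n$. Otherwise $V(m_*h/2)\ge L/2\ge V(x_n/2)$, so $m_*h\ge x_n$. In particular $\ell\to\infty$.

For the last two claims it suffices to treat subsequences on which either $h$ is bounded below or $h\to0$. In the first case both follow from $V^{-1}(t)=o(t)$. In the second case $\kappa\to\infty$, while $m_*\le L/(2\kappa)$ and
$$V^{-1}(2\ell)\le2x_n\le\frac{2m_*h}\varepsilon=\frac{h\ell}{\varepsilon\kappa}.\qquad\square$$

**Theorem 4.1.** *Assume (A), and let $0<h=h_n\le h_0$. For any prescribed grids of width $h_n$, the merging and the number $N$ in (3.1) can be chosen so that*
$$\sup_{G\in\mathscr G}\{R_n-R(G)\}\le\exp\{-(1-o(1))\,\ell(n,h)\}. \tag{4.8}$$

**Proof.** Fix $0<\varepsilon<1/5$. First consider those $n$ for which (4.7) holds. Let $m$ be the largest odd integer not exceeding $(1-\varepsilon)m_*$. By Lemma 4.5, for large $n$ condition (2.3) holds and $(N+2)h\le(1-\varepsilon/2)m_*h/2$. By convexity,
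$$V((N+2)h)\le(1-\varepsilon/2)(L-\ell).$$

Each cell $I_k$ with $|k|\le N$ lies in a set $\{t\le|x|\le t+h\}$ with $0\le t\le Nh$. Convexity also gives $2V(t+h)-V(t)\le V(t+2h)$. Hence (A) implies $\log B\le V((N+2)h)+o(L)$. Since $m=o(L)$, for large $n$,
$$A^mB/n\le\exp\{-(1-\varepsilon/2)\ell-\varepsilon L/2+o(L)\}\le e^{-(1-\varepsilon)\ell}.$$
Moreover, $\tau^{2m}\le m^Ae^{-(1-\varepsilon)\ell}$.

On $|x|\le V^{-1}(2\ell)$, Lemma 4.5 shows that the factor $m^Ae^{A|x|/h}$ in (4.4) is $e^{o(\ell)}$. Elsewhere the squared error is at most $4c^2$. Since $f_Gu\le Ae^{-3V/4}$, the remaining set has probability at most $Ae^{-\ell}$. The excess risk is therefore at most $e^{-(1-\varepsilon-o(1))\ell}$, uniformly in $G$.

Now suppose (4.7) fails. Merge the cells to the least multiple $h'$ of $h$ for which it holds. The function $a$ is increasing, and $a(h'/2)<\varepsilon x_n/L\to0$. Hence $h'\to0$. Since $a(2t)/a(t)\to2$ as $t\to0$, eventually $a(h')L\le3\varepsilon x_n$. Then
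$$L-\ell(n,h')\le V(3\varepsilon x_n)\le3\varepsilon L .$$
The first part, applied to $h'$, bounds the excess risk for large $n$ by $e^{-(1-5\varepsilon)L}\le e^{-(1-5\varepsilon)\ell(n,h)}$. Letting $\varepsilon\to0$ sufficiently slowly gives (4.8). □

## 5. A lower bound for all grouped estimators and the best possible rate

When the grid moves with $X$, a pair of priors that is hard to distinguish at one value of $X$ may be easy to distinguish at another. The first lemma handles this by averaging over a ball of priors. For a function $v$ on $[-c,c]$, write $\hat v(x)=\int_{-c}^ce^{\omega x}v(\omega)\,d\omega$.

**Lemma 5.1.** *Let $\mathscr V$ be a real linear space of continuous functions on $[-c,c]$, of dimension at most $M$, where $M\ge2$. Let $U\subset[-h_0,h_0]$ be an interval, and let $\Delta>0$. Suppose that for every $x_0\in U$ and every origin $b$ there is a $v\in\mathscr V$ with*
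$$\sup|v|\le\frac1M,\qquad n\sum_k\frac{\big(\int_{I_k(b)}\hat v\,d\mu\big)^2}{\mu(I_k(b))}\le1,\qquad |\hat v'(x_0)|-c|\hat v(x_0)|\ge\Delta. \tag{5.1}$$
*Then $r(n,h)\ge|U|\Delta^2/A$.*

**Proof.** Let $\mathscr B=\{t\in\mathscr V:\sup|t|\le1/2\}$. For $t\in\mathscr B$, let $G_t$ have density proportional to $(1+t(\omega))/C(\omega)$ on $[-c,c]$. Then $f_{G_t}$ is proportional to $F_t=\widehat{1+t}$. We have $F_t\ge c$ on $\mathbb R$, while $F_t\le A$ and $f_{G_t}u\ge1/A$ on $U$.

Fix an $h$-grouped estimator and a point $x_0\in U$. Let $e(t)$ be its mean squared error for $\psi_{G_t}(x_0)$ under $G_t$, given $X=x_0$. Choose $v$ as in (5.1) for $b=b(x_0)$. Let $0<\lambda\le1/2$ be a constant to be fixed below.

If $t\in(1-1/M)\mathscr B$, then $t'=t+\lambda v\in\mathscr B$. As in (4.6),
$$|\psi_{G_{t'}}(x_0)-\psi_{G_t}(x_0)|=\frac{\lambda\,|\hat v'(x_0)-\psi_{G_{t'}}(x_0)\hat v(x_0)|}{F_t(x_0)}\ge\frac{\lambda\Delta}A .$$

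Consider the vectors with entries $(\int_{I_k}F_t\,d\mu)^{1/2}$ and $(\int_{I_k}F_{t'}\,d\mu)^{1/2}$. By (5.1), their squared distance is at most $\lambda^2/(cn)$. Their squared lengths are at least $c\mu(\mathbb R)$. After normalization, the two distributions of a single cell label therefore satisfy
$$d^2\le\frac{4\lambda^2}{c^2\mu(\mathbb R)\,n}.$$
Fix $\lambda$ so that this is at most $1/(4n)$. The two laws of the counts are then within total variation distance $(nd^2)^{1/2}\le1/2$. Le Cam's two-point argument gives $e(t)+e(t+\lambda v)\ge\Delta^2/A$.

The set $(1-1/M)\mathscr B$ has at least a quarter of the volume of $\mathscr B$. Integrating over it shows that the average of $e$ over $\mathscr B$ is at least $\Delta^2/A$. The uniform distribution on $\mathscr B$ does not depend on $x_0$, so we may now integrate over $x_0\in U$. The excess risk, averaged over $\mathscr B$, is at least $|U|\Delta^2/A$. □

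As a first application, let $v$ be a small constant multiple of $n^{-1/2}\omega$, and let $U$ be a small fixed interval about $0$. This gives the usual parametric bound (compare [8]),
$$r(n,h)\ge1/(An). \tag{5.2}$$

**Lemma 5.2.** *There is a constant $A_1$ such that $r(n,h)\ge m^{-A}\tau^{2m}$ whenever*
$$n\tau^{2m}\int_{|x|\ge(N-3)h}e^{A_1|x|/h}\,d\mu(x)\le1. \tag{5.3}$$

**Proof.** We verify (5.1) with $U=[-h/2,h/2]$. Fix $x_0=hy_0\in U$ and a grid. Number the cells so that $y_0\in J_0$. Then $J_k\subset[k-\frac32,k+\frac32]$, and the $m-4$ cells with $|k|\le N-2$ cover $[-(N-3),N-3]$.

There is a nonzero real polynomial $P$ of degree at most $m-4$ such that
$$\Lambda_k\big((y-y_0)Pq\big)=0\qquad\text{for }|k|\le N-2. \tag{5.4}$$
For $2\le|k|\le N-2$, it has a zero $\xi_k$ inside $J_k$. Hence $P=Q\Pi$, where $\Pi=\prod(y-\xi_k)$ has degree $m-7$ and $\deg Q\le3$.

*Control of $Q$.* On $J=J_{-1}\cup J_0\cup J_1$, the polynomial $\Pi$ has constant sign and $|y-\xi_k|\le|k|+2$. On $J_0$ and on the middle halves of $J_{\pm1}$, we have $|y-\xi_k|\ge|k|-7/4$. Consequently
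$$W(y)=(N!)^{-2}|\Pi(y)|\,q(y)\,u(hy)$$
is at most $m^A$ on $J$, and at least $m^{-A}$ on those smaller sets.

Write $Q=Q(y_0)+(y-y_0)Q_1$ with $\deg Q_1\le2$. On at least one of the three cells, say $J_i$, the polynomial $Q_1$ does not change sign. By (5.4),
$$\int_{J_i}(y-y_0)^2|Q_1|W\,dy=|Q(y_0)|\,\Big|\int_{J_i}(y-y_0)W\,dy\Big|\le m^A|Q(y_0)|.$$
Restrict the left side to the middle half of $J_i$. By equivalence of norms on quadratics, which is uniform in $y_0$ by compactness, it is at least $m^{-A}\sup_J|Q_1|$. Thus $Q(y_0)\ne0$. After the normalization $Q(y_0)=1$, all coefficients of $Q$ are at most $m^A$ in absolute value.

*The perturbation.* Put
$$g(z)=\tau^m(N!)^{-2}(z-y_0)\,Q(z)\,\Pi(z)\,q(z).$$
The bounds just obtained, together with $|\Pi(y)|\le(|y|+N)^{2N}\le(N!)^2e^{2(|y|+N)}$, give
$$g(y_0)=0,\qquad|g'(y_0)|\ge m^{-A}\tau^m,\qquad|g(y)|\le m^A\tau^me^{A|y|}\quad(|y|\ge N-3). \tag{5.5}$$

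Next we claim that $|g(it)|\le m^A(1+|t|)^{-3}$ for real $t$. For $|t|\le1$ this follows from $|it-\xi_k|\le|k|+3$ and $|q(it)|\le1$. For $|t|>1$, multiply $\Pi q$ by the seven factors $z-k$ with $k=0,\pm1,\pm(N-1),\pm N$. By Lemmas 4.1 and 4.2, the product has norm at most $m^A(N!)^2\tau^{-m}$. Each of the seven factors has modulus at least $|t|$ at $z=it$, and $(z-y_0)Q$ has degree at most four. This proves the claim.

By (4.1), $g(z)=\int_{-s}^se^{\theta z}v_0(\theta)\,d\theta$ with $v_0$ in the span of $w,Dw,\dots,D^{m-1}w$. This span depends on neither $x_0$ nor the grid. Fourier inversion and the claim give $|v_0|\le m^A$.

Let $v(\omega)=m^{-A_2}hv_0(h\omega)$, so that $\hat v(x)=m^{-A_2}g(x/h)$. For a large constant $A_2$, the first condition in (5.1) holds with $M=m$. In the second condition, the terms with $|k|\le N-2$ vanish by (5.4). By the Schwarz inequality, the other terms sum to at most $\int_{|x|\ge(N-3)h}\hat v^2\,d\mu$. This is at most $1/n$ by (5.3) and (5.5), for suitable $A_1$ and $A_2$. The third condition holds with $\Delta=m^{-A}\tau^m$. Since $|U|=h\ge1/m$, Lemma 5.1 completes the proof. □

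**Theorem 5.1.** *Assume (A), and let $0<h=h_n\le h_0$. Then $r(n,h)\ge\exp\{-(1+o(1))\ell(n,h)\}$. Together with Theorem 4.1, this gives*
$$-\log r(n,h)\sim\ell(n,h). \tag{5.6}$$
*For fixed $h$, in particular, $-\log r(n,h)\sim(4\kappa/h)V^{-1}(\log n)=o(\log n)$. No $h$-grouped estimator is then a.o. with a positive rate uniformly over $\mathscr G$.*

**Proof.** Fix $0<\varepsilon<1$. If (4.7) fails, then $L-\ell\le V(\varepsilon x_n)\le\varepsilon L$, and (5.2) gives $r(n,h)\ge e^{-\ell/(1-\varepsilon)}/A$.

If (4.7) holds, let $m$ be the least odd integer not below $(1+\varepsilon)m_*$. By Lemma 4.5, for large $n$ condition (2.3) holds and $(N-3)h\ge(1+\varepsilon/2)m_*h/2$. Hence
$$V((N-3)h)\ge(1+\varepsilon/2)(L-\ell).$$
The same lemma gives $1/h\le m_*/(\varepsilon x_n)=o(L/x_n)$. Convexity gives $|x|/x_n\le1+V(x)/L$. Thus $A_1|x|/h\le o(1)(L+V(x))$, uniformly in $x$.

By (A), for each $0<\eta<1/2$ the integral in (5.3) is eventually at most
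$$n^\eta\,e^{-(1-2\eta)V((N-3)h)}\int e^{-\eta V(x)}\,dx .$$
Since $\eta$ is arbitrary, the logarithm of the left side of (5.3) is at most
$$L-(1+\varepsilon)\ell-(1+\varepsilon/2)(L-\ell)+o(L)\le-\varepsilon L/2+o(L).$$
Lemma 5.2 now gives $r(n,h)\ge m^{-A}e^{-(1+\varepsilon)\ell}$, and $\log m=o(\ell)$. As $\varepsilon$ is arbitrary, the lower bound follows.

For fixed $h$, (2.2) reads $\ell=(4\kappa/h)V^{-1}(L-\ell)$, so $\ell=o(L)$. Concavity of $V^{-1}$ then gives $V^{-1}(L-\ell)\sim V^{-1}(L)$. □

**Example 5.1** (Normal tails, fixed width). Suppose $|\log u(x)+x^2/2|\le A(1+|x|)$. This covers the $N(\omega,1)$ family. It also covers that family observed after selection, when the selection probability is any known measurable function of $x$ bounded away from zero. For fixed $h$,
$$r(n,h)=(\log n)^{O(1)}\Big(\tanh\frac{h(\beta-\alpha)}8\Big)^{4\sqrt{2\log n}/h}. \tag{5.7}$$

To see this, allow constants to depend on $h$. We have $\log B\le(Nh)^2/2+O(N)$. Take $Nh$ to be $\sqrt{2L}$ minus a large constant, up to rounding. Then $A^mB/n\le\tau^{2m}$, and (4.4) can be integrated over the whole line to give the upper bound. The integral in (5.3) is at most $\exp\{-(Nh)^2/2+O(N)\}$. Hence (5.3) holds when $Nh$ is $\sqrt{2L}$ plus a large constant. In both cases $m=2\sqrt{2L}/h+O(1)$.

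**Example 5.2** (Normal tails, shrinking width). Let $V(x)=x^2/2$ and $h\sim\lambda\log\log n/\sqrt{\log n}$ with $\lambda>0$. Then $\kappa\sim\frac12\log\log n$, and (5.6) gives
$$r(n,h)=n^{-\delta+o(1)},\qquad\delta=\frac2{1+\sqrt{1+\lambda^2/2}} .$$
Since $\ell(n,h)$ decreases in $h$, a uniform polynomial rate is possible if and only if $h=O(\log\log n/\sqrt{\log n})$. Likewise, $r(n,h)=n^{-1+o(1)}$ if and only if $h=o(\log\log n/\sqrt{\log n})$.

**Example 5.3.** Let $u(x)=\exp(-\lfloor|x|\rfloor^p)$ with $p>1$. Here $\log u$ has infinitely many jumps, of unbounded size. Condition (A) holds with $V(x)=|x|^p$. For fixed $h$, $-\log r(n,h)\sim(4\kappa/h)(\log n)^{1/p}$.

## 6. The critical cell width in the normal family

Let $u=\varphi$ be the standard normal density, so that $C(\omega)=e^{-\omega^2/2}$. For ungrouped data, the minimax excess risk over $\mathscr G$ is at least a positive multiple of $K_n^2/n$ for large $n$ ([10], Theorem 1 and Lemma 5). We find how wide the cells can be if this order is to be attained.

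We use the Hermite expansion
$$e^{\omega x-\omega^2/2}=\sum_{j\ge0}\frac{\omega^jH_j(x)}{\sqrt{j!}}, \tag{6.1}$$
where the $H_j$ are orthonormal for $\varphi$. They satisfy $H_j'=\sqrt jH_{j-1}$ and $xH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$.

For $f=f_G$ with $G\in\mathscr G$, put $\|g\|_f^2=\int g^2\varphi/f$. Chen and Wu ([2], Lemma 9) proved the first inequality below with the constant $(2c+1)\sqrt{K+1}$. We need leading coefficient one. The proof follows theirs, except that the dense part of the matrix is estimated by the triangular truncation bound of [7].

**Lemma 6.1.** *For every polynomial $P$ of degree at most $K$, where $K\ge2$,*
$$\|P'\|_f\le(\sqrt K+A\log K)\|P\|_f,\qquad\|xP\|_f\le A\sqrt K\,\|P\|_f .$$

**Proof.** Let $e_j$ be the orthonormal polynomials for $\varphi/f$, with
$$xe_j=a_{j+1}e_{j+1}+b_je_j+a_je_{j-1},\qquad a_j>0\ \ (j\ge1).$$
Put $\psi=f'/f$, so that $|\psi|\le c$. Integration by parts gives
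$$\langle e_j',e_i\rangle+\langle e_j,e_i'\rangle=\langle(x+\psi)e_j,e_i\rangle. \tag{6.2}$$
For $i=j$ this gives $|b_j|\le c$. For $i=j-1$ the left side is $j/a_j$, so $a_j^2\le j+ca_j$ and $a_j\le\sqrt j+c$. The second inequality follows.

By (6.2), the matrix of differentiation on polynomials of degree at most $K$ is a sum of two matrices. One has the $a_j$ on its superdiagonal and zeros elsewhere, and has norm at most $\sqrt K+c$. The other is the strictly upper triangular part of $\Psi=(\langle\psi e_j,e_i\rangle)$, and $\Psi$ has norm at most $c$.

Repeated bisection of the index set splits this triangular part into $\lceil\log_2(K+1)\rceil$ matrices. Each consists of blocks of $\Psi$ occupying disjoint rows and disjoint columns, and so has norm at most $c$. □

**Theorem 6.1.** *Consider the $N(\omega,1)$ family with priors on $[\alpha,\beta]$, and let $0<h=h_n\le h_0$.*

(i) *If $\limsup h\sqrt{K_n}<\pi$, then $r(n,h)$ is of exact order $K_n^2/n$. On any prescribed grid, this order is attained by (3.1) with $O(K_n)$ cells after merging.*

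(ii) *If $\liminf h\sqrt{K_n}>\pi$, there is an $\eta>0$ such that $r(n,h)\ge n^{-1}e^{\eta K_n}$ for all large $n$.*

**Proof of (i).** We combine the polynomial approximation scheme of [2] with the use of Wirtinger's inequality in sampling theory, due to Gröchenig [4].

After merging cells if necessary, we have $1\le h\sqrt{K_n}\le(1-4\varepsilon)\pi$ for some $\varepsilon>0$ and all large $n$. Put $K=\lceil(1+\varepsilon)K_n\rceil$ and
$$f=\tfrac12(f_{\hat G}+f_G),\quad g=f_{\hat G}-f_G,\quad\chi=g/f,\quad p=f\varphi,\quad t=\|g\|_f=\Big(\int\chi^2p\Big)^{1/2}.$$

Let $P$ be the Hermite expansion of $g$ truncated at degree $K$. Cauchy's estimate for (6.1) on $|\omega|=\sqrt j$ gives
$$|H_j(x)|/\sqrt{j!}\le j^{-j/2}e^{\sqrt j|x|+j/2}.$$
Since $f\ge e^{-c|x|-c^2/2}$, we obtain
$$\|g-P\|_f+\|g'-P'\|_f\le\sum_{j\ge K}A^jj^{-j/2}\le n^{-(1+\varepsilon)/2+o(1)}.$$
Choose $N=\lceil A\sqrt K/(\varepsilon h)\rceil=O(K_n)$, with $A$ as in Lemma 6.1. For large $n$, that lemma gives
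$$\Big(\int\chi'^2p\Big)^{1/2}=\|g'-gf'/f\|_f\le(\sqrt K+A\log K)\,t+n^{-1/2}, \tag{6.3}$$
$$\Big(\int_{|x|\ge Nh}\chi^2p\Big)^{1/2}\le\frac{\|xP\|_f}{Nh}+\|g-P\|_f\le\varepsilon t+n^{-1/2}. \tag{6.4}$$

On an interval of length $h$ with weight $e^{\lambda x}$, the least nonzero Neumann eigenvalue is $\pi^2/h^2+\lambda^2/4$. Since $|(\log p)''|\le1+c^2$, on each cell $p$ is within factors $e^{\pm Ah^2}$ of a multiple of such a weight. Thus, if $\chi_k$ is the $p$-average of $\chi$ on $I_k$,
$$\int_{I_k}(\chi-\chi_k)^2p\le e^{Ah^2}\frac{h^2}{\pi^2}\int_{I_k}\chi'^2p. \tag{6.5}$$
The averages themselves satisfy
$$\sum_{|k|\le N}\chi_k^2\int_{I_k}p=2\sum_{|k|\le N}\frac{(p_k(\hat G)-p_k(G))^2}{p_k(\hat G)+p_k(G)}\le4\hat d^{\,2}. \tag{6.6}$$

Split $\chi$ into its averages on the central cells, its deviations from those averages, and its part outside those cells. For large $n$,
$$e^{Ah^2}(h/\pi)(\sqrt K+A\log K)\le1-2\varepsilon .$$
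The triangle inequality in $L_2(p)$ and (6.3)–(6.6) now give
$$t\le2\hat d+(1-2\varepsilon)t+\varepsilon t+2n^{-1/2}.$$
By (3.2), $\mathbb E\,t^2=O(K_n/n)$ uniformly in $G$.

Finally, $\psi_{\hat G}-\psi_G=\chi'/(1-\chi^2/4)$. Use this identity where $|\chi|\le1$, and use $|\psi_{\hat G}-\psi_G|\le2c$ elsewhere. Then
$$(\psi_{\hat G}-\psi_G)^2\le2\chi'^2+4c^2\chi^2 .$$
Since $f_G\varphi\le2p$, (6.3) bounds the excess risk by $A(K\,\mathbb E\,t^2+1/n)=O(K_n^2/n)$. The lower bound of [10] gives the reverse inequality. □

**Proof of (ii).** Put $\xi=\pi/h$. There is an $\varepsilon\in(0,1/2)$ such that $K=\lfloor(1-\varepsilon)K_n\rfloor$ satisfies $\xi^2\le(1-\varepsilon)K$ for large $n$. We apply Lemma 5.1 with $U=[-1,1]$.

Fix $x_0\in U$ and a grid, and let $x_1$ be an endpoint of a cell. For $\nu=1$ or $2$, put
$$S(x)=(x-x_0)^\nu\sin\xi(x-x_1),\qquad g_*=S'-xS .$$
Since $g_*\varphi=(S\varphi)'$, the integral of $g_*\varphi$ over every cell is zero.

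Let $\vartheta=\xi(x_0-x_1)$. For $\nu=2$, the quantity $|g_*'(x_0)|-c|g_*(x_0)|$ equals $2|\sin\vartheta|$. For $\nu=1$, it is at least $2\xi|\cos\vartheta|-(1+c)|\sin\vartheta|$. Since $\xi\ge\pi/h_0$, we can choose $\nu$ so that
$$|g_*'(x_0)|-c|g_*(x_0)|\ge1/A. \tag{6.7}$$

By (6.1), the squared moduli of the Hermite coefficients of $e^{\pm i\xi x}$ are the Poisson probabilities $\pi_j=e^{-\xi^2}\xi^{2j}/j!$. The recurrence for $xH_j$ shows that $g_*=\sum c_jH_j$ with
$$|c_j|\le A(1+\xi)(j+3)^{3/2}\max_{|k-j|\le3}\pi_k^{1/2}.$$
For $k\ge(1-\varepsilon/2)K$, we have $\pi_{k+1}/\pi_k\le(1-\varepsilon)/(1-\varepsilon/2)<1$. Hence, for some $\eta=\eta(\varepsilon)>0$ and all large $n$,
$$\max_{j\le K}|c_j|\le K^A,\qquad\sum_{j>K}(j+1)|c_j|\le e^{-2\eta K}.$$

Let $v_0$ be the polynomial of degree at most $2K$ whose moments $\int_{-c}^c\omega^jv_0\,d\omega$ equal $\sqrt{j!}\,c_j$ for $j\le K$ and equal $0$ for $K<j\le2K$. The orthonormal Legendre polynomials on $[-c,c]$ of degree at most $2K$ have coefficients and suprema bounded by $A^K$. Expanding $v_0$ in them gives
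$$\sup|v_0|\le A^K\sqrt{K!}\le n^{(1-\varepsilon)/2+o(1)}. \tag{6.8}$$

Put $g(x)=\int_{-c}^ce^{\omega x-\omega^2/2}v_0(\omega)\,d\omega=\sum\tilde c_jH_j(x)$. By (6.1), $\tilde c_j=c_j$ for $j\le K$ and $\tilde c_j=0$ for $K<j\le2K$. For $j>2K$,
$$|\tilde c_j|\le A^j(K!/j!)^{1/2}\le A^jK^{-j/4}.$$
Therefore $\sum_j(j+1)|\tilde c_j-c_j|\le e^{-\eta K}$ for large $n$. In particular,
$$\int(g-g_*)^2\varphi\le e^{-2\eta K}. \tag{6.9}$$
Cramér's inequality $|H_j(x)|\le1.09\,e^{x^2/4}$ ([1], 22.14.17) shows also that $g-g_*$ and its derivative tend to zero on $U$. All these bounds are uniform in $x_0$ and the grid.

Take $v=n^{-1/2}e^{\eta K}e^{-\omega^2/2}v_0$, which lies in a fixed space of dimension $M=2K+1$. For large $n$, the first condition in (5.1) follows from (6.8). The second follows from (6.9) and the Schwarz inequality, because the cell integrals of $g_*\varphi$ vanish. The third follows from (6.7), with $\Delta=n^{-1/2}e^{\eta K}/A$. Thus, for large $n$,
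$$r(n,h)\ge\frac{e^{2\eta K}}{An}\ge\frac{e^{\eta K_n}}n .\qquad\square$$

## 7. Remarks

In [13], plain counts are proposed only for twice differentiable $u$, and the weights $1/u$ are used to dispense with smoothness. Theorem 4.1 shows that, under (A), neither smoothness nor weighting is needed.

Our lower bounds concern counts and do not cover the weighted sums in (3.2) of [13]. For discontinuous $u$, such sums can contain information at a finer scale than $h$. For example, suppose $u$ is constant on each half of a cell and its two values have an irrational ratio. The weighted sum over that cell then determines the counts in both halves.

For fixed $h$, the length $\beta-\alpha$ enters the leading constant in (5.6), and that constant tends to zero as the interval grows. By contrast, the exponent in Example 5.2 and the threshold in Theorem 6.1 do not depend on the interval.

We have not treated the critical case $h\sqrt{K_n}\to\pi$. The half-line families in Examples 4.2 and 4.3 of [13] do not satisfy (A), and no claim is made for them.
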